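\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\defeq}{\doteq}
\newcommand{\vt}{\bm{\theta}}
\newcommand{\vth}{\hat{\bm{\theta}}}
\newcommand{\vp}{\bm{\phi}}
\newcommand{\vh}{\bm{\hbar}}
\newcommand{\vv}{\bm{v}}
\newcommand{\dxi}{\,\mathrm{d}\xi}
\newcommand{\tp}{\tilde{p}}
\newcommand{\pt}{\tilde{p}_{t|\bm{\theta}}}
\newcommand{\pth}{\tilde{p}_{t|\hat{\bm{\theta}}}}
\newcommand{\feas}{\tilde{\mathcal{P}}_{t|\bm{\hbar}}}

\title{Tempered Exponential Measures from H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tempered exponential measures (TEMs) carry the link between exponential families and $k$-means clustering to a larger class of distortions. They rest on a maximum entropy theorem of Amid, Nock and Warmuth, whose proof combines Lagrange multipliers, a Bregman decomposition of the entropy and differentiation under the integral sign. In this paper, we give a proof that needs none of the three. For $t<1$, the entropy is \textit{affine} on the constraint set and the cumulant is a \textit{norm} up to an affine change, so the maximizer is read off the equality case of H\"older's inequality. The proof covers every expectation parameter for which the theorem's conclusion is true, and we determine these parameters for regular families. We also get proofs of a few lines for the two other theorems on TEMs: the divergence identity, for which we identify a missing hypothesis, and the continuity of the cumulant.
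\end{abstract}

\section{Introduction}\label{sec-int}

Much of the appeal of $k$-means comes from its statistical reading: its points are parameters of distributions, and its loss compares those distributions. This reading holds for all exponential families, with Bregman divergences as losses \citep{bmdg}. In search of more robust cluster centers, \citet{anw} extended it to \textit{tempered exponential measures} (TEMs), in which a power of the density is normalized in place of the density.

Their main theorem, on which the rest of their construction depends, states that TEMs maximize a Tsallis entropy under a moment constraint and have a convex cumulant in closed form, whose gradient is the moment. Its proof (i) finds a candidate from the Karush--Kuhn--Tucker conditions on a finite space, under a provisional sign condition on a multiplier, (ii) passes to general spaces by rearranging the entropy around a Bregman divergence, (iii) returns to check the sign, and (iv) differentiates the cumulant under the integral. The constraint set is not convex, which may suggest that work of this kind is needed.

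\textbf{We replace steps (i) to (iv) by one inequality.} The constraint set lies on the unit sphere of $L^{2-t}$, and for $t<1$ the nonlinear part of the entropy is constant on that sphere. What remains is to maximize a linear form over nonnegative unit vectors. H\"older's inequality gives the maximizer, which is the TEM, and the maximum, which gives the cumulant (Lemma~\ref{lem-var}, Theorem~\ref{th-main}). The slack in the same inequality gives the divergence used for clustering (Theorem~\ref{th-div}).

Proofs are collected in the Appendix. Its Sections~\ref{app-cheat} to~\ref{app-main} contain the whole proof of the main theorem.

\section{Problem and related work}\label{sec-rel}

Fix a nonzero measure $\xi$ on a space $\mathcal{X}$, a measurable statistic $\vp:\mathcal{X}\to\mathbb{R}^d$ and $t\in[0,1]$. Functions equal almost everywhere are identified. With $[z]_+\defeq\max\{0,z\}$, let
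\[
\log_t z\defeq\frac{z^{1-t}-1}{1-t},\qquad \exp_t z\defeq[1+(1-t)z]_+^{1/(1-t)},\qquad t^*\defeq\frac{1}{2-t},
\]
where $\log_1=\log$, $\exp_1=\exp$ and $0\log 0=0$. Given $\vh\in\mathbb{R}^d$, the problem is to maximize the entropy\footnote{\citet{anw} add $\log_{t-1}\tp=t^*(\tp^{1/t^*}-1)$ to the integrand $-\tp\log_t\tp$ and keep its constant outside the integral. This term is constant on $\feas$ after integration, and they note that it can be dropped.}
\[
H_t(\tp)\defeq-\int\tp\log_t\tp\dxi
\quad\text{over}\quad
\feas\defeq\left\{\tp\geq0:\ \int\tp^{1/t^*}\dxi=1,\ \int\vp\,\tp\dxi=\vh\right\},
\]
the moment being required to converge absolutely.

In the variable $\tp^{1/t^*}$, this is the problem of \citet{ct} with unnormalized $q$-expectations, for $q=t^*$. \citet{f09} treats mean and variance constraints on the line without multipliers: he starts from the nonnegativity of the Tsallis relative entropy and expands its cross term with the product rule of $\log_q$. \citet{wz} treat normalized escort constraints through a deformed convex duality, and the densities $\tp^{1/t^*}$ obtained below form one of their $\lambda$-exponential families. Deformed Gibbs variational principles are known for matrices \citep{f06,sh}, and \citet{annw} use a multiplier to obtain the cumulant of a finite TEM as a conjugate of the negative entropy. Lemma~\ref{lem-var} is a principle of this kind on an arbitrary measure space.

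H\"older's inequality also has a history here. It gives the nonnegativity of the Tsallis relative entropy \citep{fyk}, and it has been used to identify the \textit{probability} densities that maximize R\'enyi and Tsallis entropies \citep{lyz,tno}. Handling the cut-off of $\exp_t$ through $u\leq[u]_+$ is a standard device in that setting; see for example \citet[Appendix A.2]{hino}. We claim none of these tools. Our point is that, under the normalization of TEMs, H\"older's inequality applies to the objective itself. No divergence has to be introduced and expanded, and the candidate does not have to be known in advance. The only earlier proof of the full theorem that we know is that of \citet{anw}.

\section{Tempered exponential measures and their cumulant}\label{sec-tem}

We use the notation of \citet{anw}:
\[
(\exp_t)^*(z)\defeq t^*\exp_{t^*}\frac{z}{t^*},\qquad
(\log_t)^*(z)\defeq t^*\log_{t^*}\frac{z}{t^*},\qquad
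z\ominus_t x\defeq\frac{z-x}{1+(1-t)x}.
\]
\begin{definition}
The cumulant is the function $G_t:\mathbb{R}^d\to(-\infty,\infty]$ given by
\begin{equation}\label{eq-G}
G_t(\vt)\defeq(\log_t)^*\int(\exp_t)^*(\vt^\top\vp)\dxi .
\end{equation}
We let $\Theta$ be the set of $\vt$ for which this integral is positive and finite. The TEM with natural parameter $\vt\in\Theta$ has density
\begin{equation}\label{eq-tem}
\pt\defeq\frac{\exp_t(\vt^\top\vp)}{\exp_t(G_t(\vt))}=\exp_t\big(\vt^\top\vp\ominus_t G_t(\vt)\big).
\end{equation}
\end{definition}
For $t<1$, unfolding \eqref{eq-G} shows that $1+(1-t)G_t(\vt)$ is the norm of $[1+(1-t)\vt^\top\vp]_+$ in the dual of $L^{2-t}$. The next Lemma is then H\"older's inequality in other notation.

\begin{lemma}\label{lem-var}
Let $\tp\geq0$ satisfy $\int\tp^{1/t^*}\dxi=1$, and put $\ell_{\vt}\defeq\tp\cdot(\vt^\top\vp-\log_t\tp)$. If $G_t(\vt)<\infty$, then $[\ell_{\vt}]_+$ is integrable and
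\[
\int\ell_{\vt}\dxi\leq G_t(\vt).
\]
For $\vt\in\Theta$, equality holds iff $\tp=\pt$.
\end{lemma}
(Proof in Appendix, Section~\ref{app-var}.) We can now state the main theorem.

\begin{theorem}[{\citealp[Section 3]{anw}}]\label{th-main}
Let $t\in[0,1]$, $\vh\in\mathbb{R}^d$ and $\vt\in\Theta$.
\begin{itemize}
\item[(a)] The cumulant $G_t$ is convex on $\mathbb{R}^d$, and $\int\pt^{1/t^*}\dxi=1$.
\item[(b)] If $\int\vp\,\pt\dxi=\vh$, then $\pt$ is the unique maximizer of $H_t$ over $\feas$, and the maximum is $G_t(\vt)-\vt^\top\vh$.
\item[(c)] If $G_t$ is differentiable at $\vt$, then $\vp\,\pt$ is integrable and $\int\vp\,\pt\dxi=\nabla G_t(\vt)$. The condition in (b) then reads $\vt=\nabla G_t^{-1}(\vh)$.
\end{itemize}
\end{theorem}
(Proof in Appendix, Section~\ref{app-main}.) If $\vh$ has several preimages in $\Theta$, they all give the same density, by uniqueness. The closed form of \citet{anw} for the total mass also follows: integrate $\tp=\tp^{1/t^*}-(1-t)\tp\log_t\tp$ and use (b) to get
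\begin{equation}\label{eq-mass}
\int\pt\dxi=1+(1-t)\big(G_t(\vt)-\vt^\top\vh\big).
\end{equation}

\paragraph{Range of the theorem}
The original statement is worded for all $\vh\in\mathbb{R}^d$, and the moment condition of (b) is used inside its proof. Making the condition explicit loses nothing. If a maximizer over $\feas$ is some $\pt$, then $\pt$ belongs to $\feas$, which is that condition. Hence \textit{Theorem~\ref{th-main} covers every case in which the original conclusion is true}.

Some $\vh$ do have to be excluded, even among those that admit a maximizer. Take $t=0$, the counting measure on three points, $\phi=(1,1,2)$ and $\hbar=7/5$. A feasible $\tp$ has $H_0(\tp)=\tp_1+\tp_2+\tp_3-1=2/5-\tp_3$, so the maximizers are $(3/5,4/5,0)$ and $(4/5,3/5,0)$. Neither is a TEM, since every TEM has $\tp_1=\tp_2$. In this example $G_0$ has a kink at $\theta=-1$. For regular families, only boundary values of $\vh$ can be exceptions.

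\begin{theorem}\label{th-exist}
Let $\mathcal{M}$ be the convex hull of the set of $\vh$ for which $\feas$ contains a density of finite entropy. Suppose that $\{G_t<\infty\}$ is nonempty and open, and that $G_t$ is differentiable on it. Then every $\vh$ in the interior of $\mathcal{M}$ equals $\nabla G_t(\vt)$ for some $\vt\in\Theta$, so the maximizer over $\feas$ exists, is unique and is $\pt$. If $G_t$ is also strictly convex, then $\nabla G_t(\Theta)$ is exactly the interior of $\mathcal{M}$.
\end{theorem}
(Proof in Appendix, Section~\ref{app-exist}.) This existence result is a complement and is not used to prove Theorem~\ref{th-main}. Its hypotheses hold for both examples of \citet{anw}, the $t$-exponential ($\phi(x)=x$ on $\mathbb{R}_+$) and the $t$-Gaussian ($\phi(x)=x^2$ on $\mathbb{R}$). Indeed, the integral in \eqref{eq-G} is infinite for $\theta\geq0$, and for $\theta<0$ it is a constant times $|\theta|^{-1}$ and $|\theta|^{-1/2}$ respectively. In both cases all $\hbar>0$ are covered.

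\section{The information theoretic/geometric identity}\label{sec-div}

To cluster TEMs, \citet[Section 4]{anw} relate a distortion between measures to a distortion between parameters. With $x\oslash_t y\defeq\exp_t(\log_t x-\log_t y)$, these are
\begin{align*}
F_t(\pth\|\pt)&\defeq-\int\log_t\big(\pth\oslash_t\pt\big)\,\pt\dxi,\\
B_{G_t}(\vth\|\vt)&\defeq\frac{G_t(\vth)-G_t(\vt)-(\vth-\vt)^\top\nabla G_t(\vt)}{1+(1-t)G_t(\vth)}.
\end{align*}
The numerator of $B_{G_t}$ is the slack in Lemma~\ref{lem-var} for the density $\pt$ and the parameter $\vth$. This gives their identity directly. Write $\eta\defeq\vt^\top\vp\ominus_t G_t(\vt)$ and $\hat\eta\defeq\vth^\top\vp\ominus_t G_t(\vth)$.

\begin{theorem}\label{th-div}
Let $\vt,\vth\in\Theta$, with $G_t$ differentiable at $\vt$. Then
\begin{equation}\label{eq-div}
\int(\eta-\hat\eta)\,\pt\dxi=B_{G_t}(\vth\|\vt).
\end{equation}
Moreover $F_t(\pth\|\pt)\leq B_{G_t}(\vth\|\vt)$. Equality always holds for $t=1$. For $t<1$, it holds iff
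\begin{equation}\label{eq-clip}
\min\{\hat\eta,\ \hat\eta-\eta\}\geq-\frac{1}{1-t}\quad\text{almost everywhere on }\{\pt>0\}.
\end{equation}
\end{theorem}
(Proof in Appendix, Section~\ref{app-div}.) The original statement is $F_t=B_{G_t}$ without \eqref{eq-clip}. Its proof cancels $\log_t$ against $\exp_t$ regardless of the cut-off, so what it establishes is \eqref{eq-div}. The difference shows on the $t$-exponential family with $t=0$, where $G_0(\theta)=(3|\theta|)^{-1/2}-1$. For $\theta=-1/3$ and $\hat\theta=-4/3$, the densities are $[1-x/3]_+$ and $2[1-4x/3]_+$, and
\[
F_0=1-\int_0^{3/4}2\Big(1-\frac{4x}{3}\Big)\Big(1-\frac{x}{3}\Big)\,\mathrm{d}x=\frac{5}{16},
\qquad
B_{G_0}=\frac{-1/2+3/2}{1/2}=2 .
\]

\section{Discussion}\label{sec-disc}

We comment first on the proof, then on the passage from TEMs to exponential families.

Each of the steps (i) to (iv) in the Introduction disappears for a simple reason. The equality case of H\"older's inequality produces the candidate and certifies it globally on any measure space, which replaces (i) and (ii). The quantity whose sign is checked in (iii) is $1+(1-t)G_t(\vt)$, a norm. In place of (iv), Lemma~\ref{lem-var} provides an affine function that touches $G_t$ from below, so no limit is exchanged with an integral. The norm also explains why the cumulant is convex and has a closed form.

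The remaining theorem of \citet{anw}, in their Discussion, says that $G_t(\vt)$ comes arbitrarily close to $G_1(\vt)$ for suitable $t<1$. It is proved there through four auxiliary inequalities. One bound and dominated convergence are enough.
\begin{theorem}\label{th-cont}
If $G_1(\vt)<\infty$, then $G_t(\vt)<\infty$ for all $t\in[0,1]$, and $G_t(\vt)\to G_1(\vt)$ as $t\to1^-$.
\end{theorem}
(Proof in Appendix, Section~\ref{app-cont}.)

\section{Conclusion}\label{sec-conc}

For $t<1$, normalizing a power of the density turns entropy maximization into linear optimization on a sphere of $L^{2-t}$. TEMs are the extremal functions of H\"older's inequality on that sphere. The dual norm gives their cumulant and the slack gives their clustering distortion. The same view shows where the cut-off of $\exp_t$ matters: it is harmless for maximum entropy, but it can separate $F_t$ from $B_{G_t}$.

\newpage
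\appendix
\renewcommand\thesection{\Roman{section}}

\begin{center}
\Huge Appendix
\end{center}

\section*{Table of contents}

\noindent\textbf{The main theorem}\\
$\hookrightarrow$ Cheatsheet: the definitions unfolded\hrulefill Pg \pageref{app-cheat}\\
$\hookrightarrow$ Proof of Lemma \ref{lem-var}\hrulefill Pg \pageref{app-var}\\
$\hookrightarrow$ Proof of Theorem \ref{th-main}\hrulefill Pg \pageref{app-main}\\[4pt]
\textbf{Complements}\\
$\hookrightarrow$ Proof of Theorem \ref{th-exist}\hrulefill Pg \pageref{app-exist}\\
$\hookrightarrow$ Proof of Theorem \ref{th-div}\hrulefill Pg \pageref{app-div}\\
$\hookrightarrow$ Proof of Theorem \ref{th-cont}\hrulefill Pg \pageref{app-cont}

\section{Cheatsheet: the definitions unfolded}\label{app-cheat}

Put
\[
s\defeq1-t,\qquad r\defeq1+s=\frac1{t^*},\qquad u_{\vt}\defeq1+s\,\vt^\top\vp,\qquad Z_t(\vt)\defeq\int\exp_t(\vt^\top\vp)^r\dxi .
\]
Since $1-t^*=s/r$, the definitions read $(\exp_t)^*(z)=\exp_t(z)^r/r$ and $(\log_t)^*(z)=\log_t\big((rz)^{1/r}\big)$. Hence $G_t=\log_t\big(Z_t^{1/r}\big)$, and so
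\begin{align}
\pt^{\,r}&=\exp_t(\vt^\top\vp)^r/Z_t(\vt) &&(\vt\in\Theta),\label{eq-co}\\
1+s\,G_t(\vt)&=Z_t(\vt)^{s/r}=\big\|[u_{\vt}]_+\big\|_{r/s} &&(t<1),\label{eq-norm}
\end{align}
where $\|\cdot\|_a$ is the norm of $L^a(\xi)$. In particular $1+sG_t>0$ on $\Theta$. The two expressions in \eqref{eq-tem} therefore agree, as $1+s(z\ominus_t x)=(1+sz)/(1+sx)$.

\section{Proof of Lemma \ref{lem-var}}\label{app-var}

Let $t<1$. We have $s\ell_{\vt}=\tp\,u_{\vt}-\tp^{\,r}$ and $\|\tp\|_r=1$. H\"older's inequality with the conjugate exponents $r$ and $r/s$ gives
\[
1+s\int\ell_{\vt}\dxi\;=\;\int\tp\,u_{\vt}\dxi\;\leq\;\int\tp\,[u_{\vt}]_+\dxi\;\leq\;\big\|[u_{\vt}]_+\big\|_{r/s}\;=\;1+s\,G_t(\vt).
\]
The H\"older bound also shows that $[\ell_{\vt}]_+\leq\tp\,[u_{\vt}]_+/s$ is integrable, so all terms are defined. For $\vt\in\Theta$, the second inequality is tight iff $\tp^{\,r}$ is proportional to $[u_{\vt}]_+^{r/s}$, which by \eqref{eq-co} means $\tp=\pt$. This density vanishes where $u_{\vt}<0$, so it makes the first inequality tight as well.

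For $t=1$ we use Gibbs' classical argument. By $\log z\leq z-1$,
\[
\ell_{\vt}-G_1(\vt)\,\tp=\tp\log(\tp_{1|\vt}/\tp)\leq\tp_{1|\vt}-\tp,
\]
with equality exactly where $\tp=\tp_{1|\vt}$. The right-hand side is integrable with integral $0$.\qed

\section{Proof of Theorem \ref{th-main}}\label{app-main}

\noindent\textbf{(a)} The normalization follows from \eqref{eq-co}. For $t<1$, convexity follows from \eqref{eq-norm}: $[u_{\vt}]_+$ is pointwise convex in $\vt$, and the norm is convex and nondecreasing on nonnegative functions. For $t=1$, it is H\"older's inequality $Z_1(\lambda\vt+(1-\lambda)\vt')\leq Z_1(\vt)^\lambda Z_1(\vt')^{1-\lambda}$, for $0<\lambda<1$.

\medskip
\noindent\textbf{(b)} For $\tp\in\feas$, Lemma~\ref{lem-var} reads $\vt^\top\vh+H_t(\tp)\leq G_t(\vt)$, with equality iff $\tp=\pt$. By (a) and the hypothesis, $\pt\in\feas$.

\medskip
\noindent\textbf{(c)} Take $\tp=\pt$, so that $\ell_{\vt}$ is integrable with integral $G_t(\vt)$. For small $\vv$ we have $G_t(\vt\pm\vv)<\infty$, so both functions $\ell_{\vt\pm\vv}=\ell_{\vt}\pm\vv^\top\vp\,\pt$ have an integrable positive part. Thus $\vp\,\pt$ is integrable, and Lemma~\ref{lem-var} gives
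\[
G_t(\vt+\vv)\geq G_t(\vt)+\vv^\top\!\int\vp\,\pt\dxi .
\]
The two sides agree at $\vv=\bm{0}$, hence so do their gradients.\qed

\section{Proof of Theorem \ref{th-exist}}\label{app-exist}

As is classical for exponential families \citep[Chapter 9]{bn}, we minimize $G_t(\vt)-\vt^\top\vh$. Since $\vh$ is interior to $\mathcal{M}$, there are finitely many $\tp_j\in\tilde{\mathcal{P}}_{t|\vh_j}$ of finite entropy such that the convex hull of the $\vh_j$ contains a Euclidean ball of radius $\delta>0$ around $\vh$. By Lemma~\ref{lem-var}, for all $\vt$,
\[
G_t(\vt)-\vt^\top\vh\;\geq\;\max_j\big\{H_t(\tp_j)+\vt^\top(\vh_j-\vh)\big\}\;\geq\;\min_jH_t(\tp_j)+\delta\|\vt\| .
\]
The left-hand side is lower semicontinuous by Fatou's lemma. It therefore attains its minimum at some $\vt$ in the open set $\{G_t<\infty\}$, and there $\nabla G_t(\vt)=\vh$.

To get $\vt\in\Theta$, we rule out $Z_t(\vt)=0$. In that case $t<1$ and $\vt$ minimizes $G_t$, so $\vh=\bm{0}$. But also $\vt^\top\vp\leq-1/s$ almost everywhere, so $\vt^\top\vh_j<0$ for all $j$ and thus $\vt^\top\vh<0$, a contradiction. Theorem~\ref{th-main} now identifies the maximizer.

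Finally, let $G_t$ be strictly convex and $\vt\in\Theta$. The set $\Theta$ is open by continuity of $G_t$, and $\nabla G_t(\Theta)\subseteq\mathcal{M}$ by Theorem~\ref{th-main}. For any $\vv\neq\bm{0}$ and small $\varepsilon>0$, strict convexity gives $\vv^\top\nabla G_t(\vt+\varepsilon\vv)>\vv^\top\nabla G_t(\vt)$. So no hyperplane supports the convex set $\mathcal{M}$ at $\nabla G_t(\vt)$, which is therefore an interior point.\qed

\section{Proof of Theorem \ref{th-div}}\label{app-div}

Take $\tp=\pt$. Both $\vp\,\tp$ and $\tp$ are integrable, by Theorem~\ref{th-main}(c) and \eqref{eq-mass}. On $\{\tp>0\}$ we have $\eta=\log_t\tp$ and $1+s\eta=\tp^{\,s}$, while $(1+sG_t(\vth))\,\hat\eta=\vth^\top\vp-G_t(\vth)$ by definition. Hence
\[
\big(1+sG_t(\vth)\big)(\eta-\hat\eta)\,\tp\;=\;G_t(\vth)\,\tp^{\,r}-\ell_{\vth}\;=\;G_t(\vth)\,\tp^{\,r}-\ell_{\vt}-(\vth-\vt)^\top\vp\,\tp .
\]
Integrating gives \eqref{eq-div}, whose left-hand side is $F_1$ when $t=1$.

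For $t<1$, we apply $\log_t\exp_t z=\max\{z,-1/s\}$ twice and get, on $\{\tp>0\}$,
\[
-\log_t\big(\pth\oslash_t\tp\big)=\min\{\eta-\hat\eta,\ \eta+1/s,\ 1/s\}\leq\eta-\hat\eta .
\]
Equality holds exactly where $\hat\eta\geq-1/s$ and $\hat\eta-\eta\geq-1/s$. Integrating against $\tp$ completes the proof.\qed

\section{Proof of Theorem \ref{th-cont}}\label{app-cont}

For $s\in(0,1]$ and $z\in\mathbb{R}$, two uses of $[1+y]_+\leq e^y$ give
\[
\exp_t(z)^r=(1+s)^{r/s}\Big[1+\frac{s(z-1)}{r}\Big]_+^{r/s}\leq e^{r}e^{z-1}\leq e\cdot e^{z}.
\]
Thus $Z_t(\vt)\leq eZ_1(\vt)<\infty$. As $t\to1^-$ we have $\exp_t(z)^r\to e^z$, so $Z_t(\vt)\to Z_1(\vt)>0$ by dominated convergence. It follows that
\[
G_t(\vt)=\frac{1}{s}\Big(\exp\Big(\frac{s}{r}\log Z_t(\vt)\Big)-1\Big)\longrightarrow\log Z_1(\vt)=G_1(\vt),
\]
which is the stated limit.\qed

\end{document}
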